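\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Private randomness versus secret keys in covert random access: a jump in the optimal key length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the covert random access model of Hayashi and V\'azquez-Castro, up to $cn/\log n$ out of $\Theta(n)$ senders each transmit one bit in $n$ uses of a Gaussian channel, and they hide in the adversary's uncertainty about the noise variance. We ask how far private randomness can replace their preshared keys. Let $g^2$ be the worst-case ratio of the adversary's signal-to-noise ratio to the receiver's. We assume a small constant $c$, independent keys, and codewords of energy $n^{o(1)}$. For every active set, we require that the expected number of wrong decisions vanishes and that covertness holds in relative entropy. Then the optimal key length per sender is $(4g(g+1)+o(1))\log_2 n$ bits for $g\ge1$, and zero for $g<1$. Thus it jumps from $0$ to $8\log_2n$ when the two channels become equal, whereas the known key formula for a fixed number of senders is continuous there. The converse covers arbitrary stochastic encoders and arbitrary decoders. For $1/2\le g<1$ and at most $l$ active senders, where $n^{1-o(1)}\le l=o(n/\log n)$, we also show that the least peak energy of a keyless code is asymptotically $8(1-g)^{-2}\log n$, in units of the receiver's noise variance.
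\end{abstract}

\begin{IEEEkeywords}
Covert communication, Random access channel, Secret key length, Stochastic encoder, Channel resolvability, Ehrhard's inequality
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background: keys in covert communication}
A covert code delivers a message to a receiver, Bob, while an adversary, Willie, cannot tell whether anything was sent. If Willie knows his channel, $n$ channel uses typically carry only $O(\sqrt n)$ bits \cite{Bash,Wang,Bloch}. The transmitted signal has to look random to Willie. Part of this randomness can be decoded by Bob, and the rest must come from a preshared key. In particular, no key is needed when Bob has the better channel \cite{Che,Bloch}.

Bloch \cite{Bloch} determined the key length at the largest throughput. To first order it is proportional to $[D_W-D_B]^+$, where $D_W$ and $D_B$ are the divergences between an active and a silent symbol at Willie and at Bob. Arumugam and Bloch \cite{Arumugam} obtained the same form for any fixed number of senders. Bounhar, Sarkiss, and Wigger \cite{Bounhar} treated smaller throughputs and senders with local randomness. The expression $[D_W-D_B]^+$ is continuous in the channels and vanishes when they coincide.

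\subsection{Background: covert random access}
In random access, Bob must also find out who is active. Without covertness, this problem was studied for growing numbers of senders in \cite{Chen,Ravi}. Hayashi and V\'azquez-Castro \cite{HV} introduced its covert version for the additive white Gaussian noise channel with uncertain parameters. Their protocol uses binary phase-shift keying (BPSK) and serves $O(n)$ senders, of which $O(n/\log n)$ are active. The sum of the signals is nearly Gaussian, so Willie takes it for a slightly larger noise variance. Each sender spends $n$ secret bits on one message bit, and reducing this amount is listed in \cite{HV} as an open problem.

\subsection{Problem statement and novelty}
Channel resolvability suggests that some multiple of $\log n$ random bits per sender is enough. We ask how many of these bits have to be shared with Bob, and how many can be private coin flips.

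We answer this for independent keys and codewords of energy $n^{o(1)}$, with covertness measured by relative entropy and reliability by the expected number of wrong decisions. Let $g$ be Willie's worst-case amplitude advantage over Bob. Take $\Theta(n)$ senders, at most $cn/\log n$ of them active, with $c$ small. If $g<1$, all the randomness can be private. If $g\ge1$, private randomness saves nothing to first order, and each sender needs $4g(g+1)\log_2n$ shared bits. Theorem \ref{T1} gives the formula for other polynomial numbers of senders too. Table \ref{tab} compares it with earlier work.

\begin{table}[h]
\caption{Key length per sender}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
& Active senders & Key length & Converse\\ \hline
\cite{Bloch,Arumugam} & fixed number & proportional to $[D_W-D_B]^+\sqrt n$ & Yes\\ \hline
\cite{HV} & $O(n/\log n)$ & $n$ & No\\ \hline
This paper & at most $cn/\log n$ & $4g(g+1)\log_2n$ if $g\ge1$, and $0$ if $g<1$ & Yes\\ \hline
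\end{tabular}
\end{table}

The constant has a simple heuristic explanation. Measure correlator outputs in units of $\sqrt{2\log n}$. The largest output of a silent sender is about $1$, and noise lowers the output of some active sender by about $1$. Hence Bob needs amplitude $2$. Willie receives amplitude $2g$, and noise raises the output of some active sender to $2g+1$. With $n^\kappa$ key values per sender, the largest output that he would see in pure noise is $\sqrt{1+\kappa}$. This gives $\kappa=(2g+1)^2-1$. Private randomness enlarges Bob's search as well as Willie's, and it pays off only if $g<1$.

Our main work is to prove that no code does better. A general code need not consist of nearly orthogonal sequences, and Bob need not decode its private randomness. We use two new statements. Lemma \ref{LROC} turns any detector of Bob into a rare event that exposes a sender to Willie. Theorem \ref{T3} shows that such events add up over the senders, even though Willie does not know the noise variance.

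Section \ref{S2} gives the model, the protocol, and the main theorems. Sections \ref{S3} and \ref{S4} analyze Bob and Willie under the protocol. Section \ref{S5} proves the converse, and Section \ref{S6} discusses what remains open. The longer proofs are in the appendices.

Logarithms are natural unless marked. We write $G_v$ for the centered Gaussian law of variance $v$, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\gamma=G_1^n$. The vector $N\sim\gamma$ is independent of all signals, and $|\cdot|$ is the Euclidean norm.

\section{Random access channel with limited keys}\label{S2}
\subsection{Channel model}
There are $m$ senders. An unknown set $A$ of at most $l$ senders is active, and the others send zero. Bob and Willie observe
\begin{equation}
Y=N_B+\sum_{k\in A}a_kX_k,\qquad Z=N_W+\sum_{k\in A}b_kX_k
\end{equation}
in $\R^n$, where $N_B\sim G_{v_B}^n$ and $N_W\sim G_{v_W}^n$. The parameters lie in fixed intervals of positive numbers,
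\[
a_k\in[\underline a,\overline a],\quad b_k\in[\underline b,\overline b],\quad
v_B\in[\underline v_B,\overline v_B],\quad v_W\in[\underline v_W,\overline v_W]\subset\mathcal V .
\]
The intervals may be single points. As in \cite{HV}, $\mathcal V\subset(0,\infty)$ is the open set of variances that Willie considers possible. A code may depend on the intervals but not on the true parameters. Define
\begin{equation}
g:=\frac{\overline b/\sqrt{\underline v_W}}{\underline a/\sqrt{\overline v_B}}.
\end{equation}
By rescaling the inputs and outputs, we assume $\underline a=\overline v_B=\underline v_W=1$ and $\overline b=g$.

Sender $k$ shares with Bob a key $S_k$, uniform on $\{1,\dots,K\}$. The keys are independent. An active sender with message $M_k\in\{0,1\}$ uses its own private randomness to draw $X_k$ from an arbitrary public distribution on $\{|x|^2\le t_n\}$, which may depend on $(k,M_k,S_k)$. From $Y$ and all keys, Bob decides ``silent'', $0$, or $1$ for each sender. Define
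\begin{align}
\epsilon_n&:=\sup\ \sum_{k=1}^m\Pr(\text{the decision on sender $k$ is wrong}),\\
\delta_n&:=\sup\ \inf_{v\in\mathcal V}D(P_Z\|G_v^n).
\end{align}
Both suprema are over the active sets, the messages, and the channel parameters. A sequence of codes is \emph{admissible} if $t_n\le n^{o(1)}$, $\epsilon_n\to0$, and $\delta_n\to0$.

These criteria correspond to the estimates in \cite{HV}. There, the product of the senders' success probabilities is shown to tend to $1$, which is equivalent to a vanishing sum of error probabilities. Covertness is defined there by variational distance and derived from a bound on relative entropy.

The energy bound is automatic if $l=n^{1-o(1)}$, $\mathcal V$ is bounded, and all codewords have energy $t_n$, as with BPSK. Indeed, $\delta_n\to0$ then forces $\E|Z|^2=O(n)$, whereas a uniformly random subset of $l$ given senders has mean received energy at least $\underline b^2lt_n/4$.

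We consider the regime
\begin{equation}\label{reg}
l\le m,\quad \frac{\log l}{\log n}\to\lambda\in(0,1],\quad \frac{\log m}{\log n}\to\mu<\infty,\quad
l\le\frac{c_0n}{\log n},\quad l\log\frac{em}{l}=o(n).
\end{equation}
The case $m=\Theta(n)$, $l=\lfloor c_0n/\log n\rfloor$ satisfies \eqref{reg} with $\lambda=\mu=1$.

\subsection{Covert protocol and main theorems}\label{Sp}
Put $\omega:=\sqrt{2\log n}$. The protocol has parameters $y>0$ and $\kappa,\rho\ge0$. Let $K=\lceil n^\kappa\rceil$ and $R=\lceil n^\rho\rceil$. The public codebook consists of signatures $u_{k,s,r}\in\{\pm n^{-1/2}\}^n$ for $k\le m$, $s\le K$, $r\le R$. We generate them independently and uniformly, and then fix a good realization. An active sender privately picks a uniform $r_k\le R$ and transmits the BPSK word
\begin{equation}
X_k=(-1)^{M_k}\,y\omega\,u_{k,S_k,r_k}.
\end{equation}
Let $\Psi$ be the $n\times mR$ matrix with columns $u_{k,S_k,r}$. Bob fixes $\tau=\tau_0\omega$ with $\sqrt{\mu+\rho}<\tau_0<y-\sqrt\lambda$ and computes
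\begin{equation}\label{dec}
\hat x\in\arg\min_{\|x'\|_0\le l}\big(|Y-\Psi x'|^2+\tau^2\|x'\|_0\big),
\end{equation}
where $\|\cdot\|_0$ counts nonzero entries. He declares a sender silent if all its $R$ coefficients vanish. Otherwise he reads the message from the sign of the first nonzero one.

\begin{theorem}\label{T1}
There is $c_0>0$, depending only on $g,\lambda,\mu,\overline v_W,\mathcal V$, such that the following holds under \eqref{reg}.

(i) Let $g\ge1$. Every admissible sequence of codes satisfies
\begin{equation}\label{kstar}
\liminf_{n\to\infty}\frac{\log K}{\log n}\ \ge\ \kappa^*:=\Big(g(\sqrt\lambda+\sqrt\mu)+\sqrt\lambda\Big)^2-\lambda .
\end{equation}
For every $\kappa>\kappa^*$, there is an admissible sequence of BPSK codes with $K=\lceil n^\kappa\rceil$ and no private randomness.

(ii) Let $g<1$. There is an admissible sequence of BPSK codes with $K=1$.
\end{theorem}

For $\lambda=\mu=1$ we get $\kappa^*=4g(g+1)$. The next theorem shows how keyless codes break down as $g$ increases to $1$.

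\begin{theorem}\label{T2}
Assume \eqref{reg} with $\lambda=\mu$ and $l=o(n/\log n)$, and let $1/2\le g<1$. The infimum of $\limsup_n t_n/\log l$ over admissible sequences with $K=1$ is $8/(1-g)^2$.
\end{theorem}

\subsection{Comparison with existing methods}
The two thresholds in our direct part have known counterparts in statistics. Bob's amplitude $\sqrt{2\log l}+\sqrt{2\log m}$ is the threshold for exact support recovery \cite{Butucea,Ndaoud}. Willie's threshold is the very sparse branch of the detection boundary of Ingster \cite{Ingster} and Donoho and Jin \cite{Donoho}. That boundary was extended to regression with random or weakly correlated designs in \cite{ITV,ACP}. These results concern given classes of designs, while our converse has to cover every design and every stochastic encoder.

Section \ref{S4} combines multiple-access resolvability \cite{Steinberg}, Hayashi's R\'enyi-type bound \cite{Hayashi}, and concentration over the codebook in the spirit of \cite{Cuff}. Applying Ehrhard's inequality to the sublevel sets of a convex function, as we do in Lemma \ref{LROC}, follows \cite{Kwapien,PV}.

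\section{Analysis of Bob's decoding}\label{S3}
\begin{proposition}[{\cite[Theorem 9.2]{FR}}]\label{RIP}
Let $\Psi$ be an $n\times D$ matrix with independent uniform entries $\pm n^{-1/2}$, and let $1\le j\le D$ and $\delta,p\in(0,1)$. There is an absolute constant $C$ such that, if $n\ge C\delta^{-2}(j\log(eD/j)+\log(2/p))$, then with probability at least $1-p$ we have $|\Psi h|^2\ge(1-\delta)|h|^2$ whenever $\|h\|_0\le j$.
\end{proposition}

\begin{lemma}\label{LB}
Let $y>\sqrt\lambda+\sqrt{\mu+\rho}$. There is $c_1>0$ such that, if $l\log(emR/l)\le c_1n$ for large $n$, then $\epsilon_n\le1/\log n$ with probability tending to $1$ over the codebook.
\end{lemma}

\begin{IEEEproof}
Choose $\varepsilon\in(0,1)$ so small that, with $\delta=\varepsilon/2$,
\begin{equation}\label{eps}
(1-\varepsilon)\tau_0>\sqrt{\mu+\rho},\qquad \sqrt{1-\delta}\,\big(y-(1+\varepsilon)\tau_0\big)>\sqrt\lambda .
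\end{equation}
For small $c_1$, Proposition \ref{RIP} applies to each key tuple with $j=\min(2l,mR)$ and $p=e^{-\sqrt n}$. By Markov's inequality, with probability tending to $1$ its conclusion fails for at most a fraction $e^{-\sqrt n/2}$ of the key tuples. These contribute at most $me^{-\sqrt n/2}$ to $\epsilon_n$. Fix any other key tuple.

Write $Y=\Psi x+N_B$, where $x$ has support $I$, $|I|\le l$, and $|x_i|\ge y\omega$ on $I$. Let $x^\circ$ be the least squares fit supported on $I$, and let $\zeta=\Psi^{\top}(Y-\Psi x^\circ)$. For $i\in I$, we have $\zeta_i=0$, and $x_i^\circ-x_i$ is centered Gaussian with variance at most $1/(1-\delta)$. For $i\notin I$, $\zeta_i$ is centered Gaussian with variance at most $1$. Put $h=\hat x-x^\circ$. Comparing $\hat x$ with $x^\circ$ in \eqref{dec} gives
\[
\sum_iD_i\le0,\qquad D_i:=(1-\delta)h_i^2-2\zeta_ih_i+\tau^2\big(1\{\hat x_i\ne0\}-1\{i\in I\}\big).
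\]
Call $i$ bad if $i\in I$ and $\sgn(x_i)x_i^\circ<(1+\varepsilon)\tau$, or if $i\notin I$ and $|\zeta_i|>(1-\varepsilon)\tau$. We always have $D_i\ge-\tau^2-2\zeta_i^2$. If $\sgn\hat x_i=\sgn x_i$, then $D_i\ge0$. If the signs differ and $i$ is not bad, then
\[
\frac{D_i}{\tau^2}\ge
\begin{cases}(1-\delta)(1+\varepsilon)^2-1\ge\varepsilon,& i\in I,\\
1-(1-\varepsilon)^2/(1-\delta)\ge\varepsilon,& i\notin I.\end{cases}
\]
Hence the number of wrong signs, and so the number of wrong decisions, is at most $2\varepsilon^{-1}\sum_{i\text{ bad}}(1+\zeta_i^2/\tau^2)$. By Gaussian tail bounds, its expectation is at most
\[
l\,n^{-(1-\delta)(y-(1+\varepsilon)\tau_0)^2+o(1)}+mR\,n^{-(1-\varepsilon)^2\tau_0^2+o(1)} .
\]
By \eqref{eps}, this is polynomially small, uniformly in $x$ and $v_B$.
\end{IEEEproof}

\section{Willie's detection}\label{S4}
\subsection{Formulation}
This section proves the following lemma.

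\begin{lemma}\label{LW}
Let $gy\ge2\sqrt\lambda$ and $\kappa+\rho>g^2y^2+2gy\sqrt\lambda$. There is $c_2>0$, depending only on $\lambda,\overline v_W,\mathcal V$ and an upper bound on $gy$, such that if $l\le c_2n/\log n$, then $\delta_n\le3/\log n$ with probability tending to $1$ over the codebook.
\end{lemma}

Put $Q=KR$ and $H=g^2y^2\log n$. After division by $\sqrt{v_W}$, Willie observes $Z=N+\sum_{k\in A}\theta_kU_k$. Here $\theta_k^2\le2H$, and $U_k$ is uniform over the $Q$ signatures of sender $k$. Let $P_\theta$ be the law of $Z$ for a given codebook. Let $\bar P_\theta$, with density $\bar p$, be its average over codebooks. Put $v=1+|\theta|^2/n\le1+2g^2y^2c_2$. For small $c_2$, we have $v\le5/4$ and $v_Wv\in\mathcal V$ for all $v_W\in[\underline v_W,\overline v_W]$.

We need two single-letter estimates, which are proved in Appendix \ref{AA}.

\begin{lemma}\label{L1}
Let $V=\sum_k\sigma_k\varepsilon_k$ with independent uniform signs $\varepsilon_k$ and $\sigma^2:=\sum_k\sigma_k^2\le1/4$. Let $Z_1=V+N_1$, where $N_1\sim G_1$ is independent of $V$. For an absolute constant $C$ and all $q\in(0,1]$,
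\begin{align}
D(P_{Z_1}\|G_{1+\sigma^2})&\le C\Big(\sum_k\sigma_k^4\Big)^2,\label{clt}\\
\log\E\Big(\frac{p(Z_1|V)}{p(Z_1)}\Big)^q&\le\frac{q(1+q)}2\sigma^2+C\sigma^4.\label{ren}
\end{align}
\end{lemma}

\subsection{Average over the codebook}
Fix $A$ and $\theta$. We have $\E D(P_\theta\|G_v^n)=\E D(P_\theta\|\bar P_\theta)+D(\bar P_\theta\|G_v^n)$. By \eqref{clt}, the last term is $O(l^2H^4/n^3)$.

For $B\subset A$, let $r_B=\bar p(Z|(U_k)_{k\in B})/\bar p(Z)$. Condition on the transmitted signatures and on $Z$, and average over the other signatures inside the logarithm. Group the index tuples by the set $B$ on which they agree with the transmitted tuple. Jensen's inequality gives
\[
\E D(P_\theta\|\bar P_\theta)\le\E\log\Big(1+\sum_{B\ne\emptyset}Q^{-|B|}r_B\Big)\le\frac1q\sum_{B\ne\emptyset}Q^{-q|B|}\,\E r_B^q .
\]
By data processing for the R\'enyi divergence of order $1+q$, removing the senders outside $B$ cannot decrease $\E r_B^q$. So \eqref{ren} yields
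$\log\E r_B^q\le q(1+q)Hj+4CH^2j^2/n$ for $|B|=j$. Since $\binom lj\le(el/j)^j$,
\begin{equation}\label{sum}
\E D(P_\theta\|\bar P_\theta)\le\frac1q\sum_{j=1}^l\Big(e\,l\,Q^{-q}e^{q(1+q)H}\cdot\frac{e^{4CH^2j/n}}{j}\Big)^j .
\end{equation}
Take $q=\sqrt\lambda/(gy)$. The first factor in the bracket is $n^{-q(\kappa+\rho-g^2y^2-2gy\sqrt\lambda)+o(1)}$. The second factor is log-convex in $j$. If $4Cg^4y^4c_2<\lambda$, then for large $n$ it is at most $2$ at $j=1$ and $j=l$, and hence in between. Therefore $\E D(P_\theta\|G_v^n)$ is polynomially small, uniformly in $A$ and $\theta$.

\subsection{One codebook for all active sets and fading values}
All signals have norm at most $\varrho:=l\sqrt{2H}$. So $F=\log(dP_\theta/dG_v^n)$ is the sum of a $\varrho$-Lipschitz function and $-(1-1/v)|z|^2/2$. It follows that
\[
|\E F(x+N)-\E F(x'+N)|\le2\varrho|x-x'|\qquad\text{for }|x|,|x'|\le\varrho .
\]
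Also, every law $P'$ satisfies $D(P_\theta\|G_v^n)-D(P'\|G_v^n)\le\E_{P_\theta}F-\E_{P'}F$. Hence, for fixed $v$, changing the signal changes the divergence by at most $2\varrho$ times the mean displacement.

In particular, replacing one of the $|A|Q$ relevant signatures changes $D(P_\theta\|G_v^n)$ by at most $8lH/Q$. Our assumptions give $Q\ge n^{8\lambda}$. By the bounded differences inequality \cite{BLM}, the divergence exceeds its mean by $1/\log n$ with probability at most
\[
\exp\Big(-\frac{Q}{32l^3H^2\log^2n}\Big)\le\exp(-n^{5\lambda-o(1)}).
\]
There are $e^{O(l\log n)}$ pairs $(A,\theta)$ with all $\theta_k\in n^{-3}\mathbb Z$, so a union bound covers all of them. For general $\theta$, round its entries toward zero and use the $v$ of the rounded vector. This costs at most $2\varrho l/n^3=o(1/\log n)$. Lemma \ref{LW} follows.

\subsection{Direct parts of Theorems \ref{T1} and \ref{T2}}
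It suffices to choose parameters that satisfy Lemmas \ref{LB} and \ref{LW} together.

For $g\ge1$ and $\kappa>\kappa^*$, take $\rho=0$ and $y$ slightly larger than $\sqrt\lambda+\sqrt\mu$. The size condition of Lemma \ref{LB} follows from \eqref{reg}. We may keep $y\le\sqrt\lambda+\sqrt\mu+1$, so $c_0=c_2$ does not depend on $\kappa$.

For $g<1$, take $\kappa=0$ and $\rho=g^2y^2+2gy\sqrt\lambda+1$. For a large constant $y$, we have $gy\ge2\sqrt\lambda$ and $y-\sqrt\lambda>\sqrt{\mu+\rho}$. Since $l\log(emR/l)\le\rho c_0n+o(n)$, both lemmas apply for small $c_0$.

For Theorem \ref{T2}, take $\kappa=0$ and any $y>2\sqrt\lambda/(1-g)$. Then $gy\ge2\sqrt\lambda$, and we can choose $\rho$ with $gy+\sqrt\lambda<\sqrt{\lambda+\rho}<y-\sqrt\lambda$. Both size conditions hold because $l=o(n/\log n)$. The energy is $t_n=2y^2\log n$, so $t_n/\log l\to2y^2/\lambda$, as required.

\section{Converse part}\label{S5}
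\subsection{From Bob's detector to a rare event for Willie}
\begin{proposition}[Ehrhard \cite{Ehrhard}]
For convex sets $C_0,C_1\subset\R^n$ of positive measure and $t\in[0,1]$,
\[
\Phi^{-1}\big(\gamma((1-t)C_0+tC_1)\big)\ge(1-t)\Phi^{-1}(\gamma(C_0))+t\,\Phi^{-1}(\gamma(C_1)).
\]
\end{proposition}

\begin{lemma}\label{LROC}
Let $X$ be a random vector with $|X|\le r$, and let $\alpha,\beta>0$. Suppose that a randomized test between $N$ and $X+N$ has false alarm probability at most $\Phi(-\beta)$ and miss probability at most $\Phi(-\alpha)/2$.

(a) If $g\ge1$ and $\tau\ge\beta$, there is a set $B$ with $\gamma(B)=\Phi(-\tau)$ and
$\Pr(gX+N\in B)\ge\frac12\Phi(g(\alpha+\beta)-\tau)$.

(b) If $0<g<1$, there is a set $B$ with $\gamma(B)=\Phi(-\beta)$ and
$\Pr(gX+N\in B)\ge\frac12\Phi(\alpha-(1-g)r)$.
\end{lemma}

\begin{IEEEproof}
The log-likelihood ratio $\log\E e^{\ip Xz-|X|^2/2}$ is convex and analytic. It is not constant because the test is nontrivial, so its level sets are null. By the Neyman--Pearson lemma, it has a sublevel set $C$ with $\gamma(C)=\Phi(\beta)$ and $\Pr(X+N\in C)\le\Phi(-\alpha)/2$.

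Put $h(x)=\Phi^{-1}(\gamma(C-x))$. Since $C$ is convex, $h$ is concave by Ehrhard's inequality. It is $1$-Lipschitz by the Neyman--Pearson lemma for two Gaussian shifts. We have $h(0)=\beta$, and Markov's inequality gives $\Pr(h(X)\le-\alpha)\ge1/2$. The Lipschitz property proves (b) with $B=C^c$.

For (a), put $d=g(\alpha+\beta)$. By concavity, $h(x)\le-\alpha$ implies $h(gx)\le\beta-d$. Let $X'$ be $gX$ conditioned on $h(X)\le-\alpha$, and let $P'$ be the law of $X'+N$. Then $P'(C)\le\Phi(\beta-d)$.

The function $F=\log(dP'/d\gamma)$ is again convex, analytic, and not constant. The map $t\mapsto\Phi^{-1}(\gamma(F\le t))$ is an increasing bijection from $(\inf F,\infty)$ to $\R$, and it is concave by Ehrhard's inequality. Its inverse $\psi$ is therefore convex. The statistic $U=\psi^{-1}(F)$ is standard normal under $\gamma$, and it has density $f=e^\psi\phi$ under $P'$. By the Neyman--Pearson lemma, $P'(U\le\beta)=\Phi(\beta-d')$ for some $d'\ge d$.

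The function $\log(f(u)/\phi(u-d'))$ is convex, so the set where $f(u)\le\phi(u-d')$ is an interval. It is nonempty because both functions are probability densities. Consider
\[
\Theta(u)=P'(U\le u)-\Phi(u-d').
\]
This function is nonincreasing on that interval, strictly increasing on either side of it, and tends to $0$ at $\pm\infty$. It is thus positive to the left of the interval and negative to the right of it. Since $\Theta(\beta)=0$, the interval contains $\beta$, and $\Theta\le0$ on $[\beta,\infty)$. Hence $B=\{U>\tau\}$ satisfies $P'(B)\ge\Phi(d-\tau)$. Removing the conditioning costs at most a factor $1/2$.
\end{IEEEproof}

\subsection{Rare events add up}
For independent bounded random vectors $X_1,\dots,X_l$ in $\R^n$ and $A\subset\{1,\dots,l\}$, put
\[
V_A=\sum_{k\in A}X_k,\qquad \Delta(A)=\min_{v>0}D(P_{V_A+N}\|G_v^n).
\]

\begin{theorem}\label{T3}
Fix $\eta>0$. Along a sequence $n\to\infty$, suppose that $l\le n$, that $|X_k|^2\le T\le n^{o(1)}$ for all $k$, and that $\max_A\Delta(A)\le n^{o(1)}$. Then for large $n$ there is $k$ such that every Borel set $E$ satisfies
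\[
\Pr(X_k+N\in E)<n^\eta\max\{1/l,\gamma(E)\}.
\]
\end{theorem}

For known variance and centered signals, the divergence from $\gamma$ is superadditive, because mutual information is subadditive. However, minimizing over $v$ can remove an amount of order $l^2T^2/n$, which makes that argument useless for $l\gg\sqrt n$. Appendices \ref{AB} and \ref{AC} prove Theorem \ref{T3} by isolating the contribution of the variance, with an average error of $n^{o(1)}/l$ per sender.

\subsection{Converse parts of Theorems \ref{T1} and \ref{T2}}\label{Sc}
Take an admissible sequence. Set $a_k=v_B=v_W=1$, $b_k=g$, and $M_k=0$. Activate each sender independently with probability $l/(2m)$. More than $l$ senders are active with probability at most $e^{-l/6}$. So the expected number of wrong decisions is at most $\epsilon_n+me^{-l/6}\le1$ for large $n$.

Given $S_k=s$, Bob's decision on whether sender $k$ is active is a randomized test between $N$ and $X_k+N$, because the other senders and their keys are independent of sender $k$. Let $e_0(k,s)$ and $e_1(k,s)$ be its false alarm and miss probabilities. The average of $me_0+le_1$ over $(k,s)$ is at most $2$. Call $(k,s)$ good if $me_0+le_1\le8$. By two applications of Markov's inequality, at least $m/2$ senders have at least $K/2$ good keys. Select $\lceil l/2\rceil$ of these senders.

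Lemma \ref{LROC} applies to each good pair with $\Phi(-\alpha)=16/l$ and $\Phi(-\beta)=8/m$. Here $\alpha\sim\sqrt\lambda\,\omega$ and $\beta\sim\sqrt\mu\,\omega$. For a selected sender $k$, let $E_k$ be the union of the resulting sets $B$ over its good keys, and let $p_k=\Pr(gX_k+N\in E_k)$.

Let $g\ge1$ and $d_0=g(\sqrt\lambda+\sqrt\mu)$. If \eqref{kstar} fails, then $K\le n^\kappa$ along a subsequence, for some $\kappa$ with $d_0<\sqrt{\kappa+\lambda}<d_0+\sqrt\lambda$. Choose $\tau$ by $\Phi(-\tau)=n^{-\kappa}/l$. Then $\tau\sim\sqrt{\kappa+\lambda}\,\omega$, so $\tau\ge\beta$ for large $n$. Part (a) gives
\begin{equation}\label{rare}
\gamma(E_k)\le K\Phi(-\tau)\le\frac1l,\qquad
p_k\ge\frac14\Phi\big(g(\alpha+\beta)-\tau\big)=n^{-(\sqrt{\kappa+\lambda}-d_0)^2+o(1)}.
\end{equation}
Thus $p_k\ge n^{2\eta}/l$ for some $\eta>0$ and all selected senders. On the other hand, their signals $gX_k$ satisfy $\Delta(A)\le\delta_n$ for every subset $A$. This contradicts Theorem \ref{T3} and proves \eqref{kstar}.

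Now let $g<1$ and $K=1$. Suppose that $t_n\le8(1-\varepsilon)^2(1-g)^{-2}\log l$ along a subsequence, with $0<\varepsilon<1/2$. Part (b) gives $\gamma(E_k)\le8/l$ and $p_k\ge l^{-(1-2\varepsilon)^2+o(1)}$. This again contradicts Theorem \ref{T3}, and Theorem \ref{T2} follows.

The proof uses only Bob's decisions on activity. Hence it also applies when the messages are independent, uniform, and unknown to Willie, since they can then be counted as private randomness.

\section{Discussion and open problems}\label{S6}
The exponent in Theorem \ref{T1} splits as $\kappa^*=d_0^2+2d_0\sqrt\lambda$. The first term is the cost of hiding one sender whose signal is strong enough for Bob. The second is the cost of hiding the most exposed of $l$ senders. For $g=\lambda=\mu=1$, each term equals $4$.

The jump at $g=1$ persists if $\delta_n$ is defined by variational distance. The direct parts carry over by Pinsker's inequality. For the converse, let $g\ge1$, suppose $K\le n^\kappa$ with $\kappa<d_0^2$, and take $\tau=g(\alpha+\beta)$ in Section \ref{Sc}. Then $\gamma(E_k)\to0$ and $p_k\ge1/8$. When only sender $k$ is active, $|Z|^2=|N|^2+o_P(\sqrt n)$. So the law of $Z$ can approach $G_v^n$ only if $v=1+o(n^{-1/2})$, and then it approaches $\gamma$, which is a contradiction. The optimal exponent under variational distance therefore lies in $[d_0^2,\kappa^*]$. We have not determined it exactly.

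Our converse does not cover correlated keys, such as the Toeplitz construction suggested in \cite{HV}, or the weaker requirement that only the block error probability vanishes. For $g<1$, the full trade-off between key length and energy is open, and so is the keyless energy for $g<1/2$. Finally, our codebooks are random and the decoder \eqref{dec} is an exhaustive search. Explicit signatures with an efficient decoder would be of interest.

\appendices
\section{Proof of Lemma \ref{L1}}\label{AA}
Here $C$ denotes absolute constants. For \eqref{clt}, we use the Hermite expansion of the $\chi^2$ distance, as in \cite{BCG}. Put $v=1+\sigma^2$, $f(w)=e^{-w^2/2}\cosh w$, and $h(\zeta)=\prod_kf(\sigma_k\zeta)=\sum_jh_j\zeta^j$. The generating function of the Hermite polynomials gives $\E\,\mathrm{He}_j(Z_1/\sqrt v)=j!\,h_jv^{-j/2}$. By Parseval's identity,
\[
\chi^2(P_{Z_1},G_v)=\sum_{j\ge1}j!\,h_j^2v^{-j}=\E|h(\zeta)-1|^2,
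\]
where $\zeta$ is circular complex Gaussian with $\E|\zeta|^2=1/v$. For complex $w$, we have $|f(w)|\le e^{|w|^2/2}$. Since $f(w)=1+O(w^4)$ near zero, also $|f(w)-1|\le C|w|^4e^{|w|^2/2}$. Telescoping the product gives
$|h(\zeta)-1|\le C\sum_k\sigma_k^4|\zeta|^4e^{\sigma^2|\zeta|^2/2}$.
Now $\E[|\zeta|^8e^{\sigma^2|\zeta|^2}]=24v$ and $D\le\chi^2$ prove \eqref{clt}.

For \eqref{ren}, let $L(z)=\E[e^{-V^2/2}\cosh(Vz)]$. A Gaussian shift gives
\[
\E\Big(\frac{p(Z_1|V)}{p(Z_1)}\Big)^q=\E\big[e^{q(1+q)V^2/2}L(\tilde Z)^{-q}\big],\qquad \tilde Z=(1+q)V+N_1 .
\]
The even moments of $V$ are at most those of $G_{\sigma^2}$. We have
\[
L(z)\ge\E\big[(1-V^2/2)(1+V^2z^2/2)\big]=1+w(z),\qquad
w(z):=-\frac{\sigma^2}2+\frac{z^2}2\Big(\sigma^2-\frac{\E V^4}2\Big)\ge-\frac18 .
\]
Hence $L^{-q}\le1-qw+2w^2$. Moreover, $\E[w(\tilde Z)|V]\ge-\sigma^4$ and $\E[w(\tilde Z)^2|V]\le C\sigma^4(1+V^4)$. The expectation is therefore at most
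\[
\big(1-q(1+q)\sigma^2\big)^{-1/2}+C\sigma^4\,\E\big[e^{V^2}(1+V^4)\big]\le1+\frac{q(1+q)}2\sigma^2+C\sigma^4 .
\]
Taking logarithms proves \eqref{ren}.

\section{Preparation for proof of Theorem \ref{T3}}\label{AB}
We may assume $T\ge1$. Suppose that the conclusion fails. Along a subsequence, there are then sets $E_k$ with
\begin{equation}\label{hyp}
p_k:=\Pr(X_k+N\in E_k)\ge n^\eta\max\{1/l,\gamma(E_k)\}\qquad\text{for all }k.
\end{equation}
In particular, $n^\eta\le l\le n$. We write $a\lesssim b$ for $a\le n^{o(1)}b$, uniformly in $A$ and $k$, with all tensor orders fixed. The norm $\|\cdot\|$ of a tensor is its Hilbert--Schmidt norm.

For a set $A$, write $V=V_A$, $W=V+N$, and $v=v_A=\E|W|^2/n$. Let $p_W$ be the density of $W$, and put
\[
F=\log\frac{dP_W}{dG_v^n},\qquad J(A)=\E|\nabla F(W)|^2 .
\]
Direct calculation and integration by parts give
\begin{align}
\Delta(A)&=D(P_W\|G_v^n)=\tfrac n2\log(2\pi ev)-h(W),\label{ent}\\
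J(A)&=\E|\nabla\log p_W(W)|^2-n/v=-\tr\E\nabla^2F(W),\label{fis}
\end{align}
where $h$ is differential entropy. Since $V$ is bounded, $\nabla F$ grows at most linearly and its derivatives are bounded. This justifies all integrations by parts below.

\begin{lemma}\label{LS}
After replacing $\eta$ by $\eta/2$, we may assume in addition that $J(A)\lesssim1$.
\end{lemma}

\begin{IEEEproof}
Let $W_t=W+\sqrt tN'$ with an independent $N'\sim\gamma$. Define $F_t$ and $J_t$ for $W_t$ relative to $G_{v+t}^n$. De Bruijn's identity gives $\frac d{dt}D(P_{W_t}\|G_{v+t}^n)=-J_t/2$. The identities
\[
\nabla\log p_{W_t}(W_t)=\E[\nabla\log p_W(W)|W_t]=\frac{\E[W|W_t]-W_t}t
\]
imply $\nabla F_t(W_t)=\frac v{v+t}\E[\nabla F(W)|W_t]$. The same argument applies from any starting time, so $J_t$ is nonincreasing. Hence $J_t\le2\Delta(A)/t$.

Take $t=1/(T\log n)$, and replace each $X_k$ by $X_k/\sqrt{1+t}$. The new output has the law of $W_t/\sqrt{1+t}$. So $\Delta(A)$ does not increase, and the new $J(A)$ equals $(1+t)J_t\lesssim1$. Each signal moves by at most $1/\log n$. H\"older's inequality with exponent $\log n$ shows that the new probabilities $p_k'$ satisfy $p_k\le2(p_k')^{1-1/\log n}$. Since $p_k\ge1/n$, we get $p_k'\ge p_k/10$ for large $n$. Thus \eqref{hyp} holds with $\eta/2$.
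\end{IEEEproof}

\begin{lemma}\label{LM}
Let $\mathsf M_i(A)=\sum_{k\in A}\E X_k^{\otimes i}$. For each fixed $i\ge1$ with $i\neq2$,
\[
\|\mathsf M_i(A)\|\lesssim1,\qquad \|\mathsf M_2(A)-(v_A-1)I\|\lesssim1,\qquad v_A-1\lesssim(|A|+1)/n .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a formula for cumulants.} The maximum entropy bound gives $h(W)\le\frac n2\log(2\pi e(1+T))$. So \eqref{ent} yields $v\lesssim1$.

For a random vector $X$, let $\mathsf K_i(X)$ be its cumulant tensors. Define its symmetric Appell tensors $\mathsf A_j(X)$ by
\[
e_\xi(X):=\frac{e^{\ip\xi X}}{\E e^{\ip\xi X}}=\sum_{j\ge0}\frac{\ip{\mathsf A_j(X)}{\xi^{\otimes j}}}{j!}.
\]
They have mean zero for $j\ge1$. Put $\tilde{\mathsf K}_i=\sum_{k\in A}\mathsf K_i(X_k)$ for $i\ne2$, and $\tilde{\mathsf K}_2=\sum_{k\in A}\mathsf K_2(X_k)-(v-1)I$. Integration by parts gives
\[
v\,\E[\nabla F(W)e_\xi(W)]=\nabla_\xi\log\E e^{\ip\xi W}-v\xi .
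\]
Comparing coefficients, $\tilde{\mathsf K}_{j+1}=v\,\E[\nabla F(W)\otimes\mathsf A_j(W)]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cum}
\|\tilde{\mathsf K}_{j+1}\|\le v\sqrt{J(A)\,s_j},\qquad s_j:=\sup_{\|\mathsf B\|=1}\E\ip{\mathsf B}{\mathsf A_j(W)}^2 .
\end{equation}

\emph{Step 2: orders one and two.} Since $s_0=1$, we get $\|\mathsf M_1(A)\|\lesssim1$. Hence $v-1\le(|A|T+\|\mathsf M_1(A)\|^2)/n\lesssim(|A|+1)/n$. Next,
$s_1\le v+\|\tilde{\mathsf K}_2\|\le v+v\sqrt{J(A)s_1}$.
So $s_1\lesssim1$ and $\|\tilde{\mathsf K}_2\|\lesssim1$.

For vectors $z_k$ in a Hilbert space, averaging over random signs gives
\begin{equation}\label{signs}
\sum_k\|z_k\|^2\le4\max_A\Big\|\sum_{k\in A}z_k\Big\|^2 .
\end{equation}
Thus $\sum_k|\E X_k|^2\lesssim1$, which proves the claim on $\mathsf M_2(A)$. In particular, $\|\mathsf M_2(A)\|_{\rm op}\lesssim1$.

\emph{Step 3: $s_j\lesssim1$ for fixed $j$.} Put $X_0=N$. Let $\mathsf C_i(k)$ be the positive operator with quadratic form $\mathsf B\mapsto\E\ip{\mathsf B}{\mathsf A_i(X_k)}^2$. The tensor $\mathsf A_i(N)$ is the Hermite tensor, so $\|\mathsf C_i(0)\|_{\rm op}=i!$.

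For $k\ge1$, $\mathsf A_i(X_k)$ is a linear combination, with coefficients depending only on $i$, of tensors $\E[y_1\otimes\dots\otimes y_i|X_k]$. Each $y_a$ is either $X_k$ or one of its independent copies. We have
$\ip{\mathsf B}{y_1\otimes\dots\otimes y_i}^2\le T^{i-1}\|\mathsf B(y_1)\|^2$,
where $\mathsf B(y_1)$ is the contraction in the first index. Also, $\sum_{k\in A}\E\|\mathsf B(X_k)\|^2\le\|\mathsf M_2(A)\|_{\rm op}\|\mathsf B\|^2$. Hence $\mathsf C_i:=\sum_{k\in A\cup\{0\}}\mathsf C_i(k)$ satisfies $\|\mathsf C_i\|_{\rm op}\lesssim1$ for $i\ge1$.

It suffices to consider symmetric $\mathsf B$. The identity $e_\xi(W)=\prod_{k\in A\cup\{0\}}e_\xi(X_k)$ gives
\[
\ip{\mathsf B}{\mathsf A_j(W)}=\sum_{\sum_kj_k=j}\frac{j!}{\prod_kj_k!}\Big\langle\mathsf B,\bigotimes_k\mathsf A_{j_k}(X_k)\Big\rangle .
\]
Terms with different supports $\{k:j_k>0\}$ are orthogonal, and each support carries at most $2^j$ terms. By independence, the second moment of the inner product in a term is $\ip{\mathsf B}{(\bigotimes_k\mathsf C_{j_k}(k))\mathsf B}$. By positivity, we may then sum over all tuples of indices $k$, distinct or not. With a constant $C_j$ depending only on $j$, this yields
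\[
s_j\le C_j\sum_{r\le j}\ \sum_{\substack{i_1+\dots+i_r=j\\ i_a\ge1}}\ \prod_{a=1}^r\|\mathsf C_{i_a}\|_{\rm op}\lesssim1 .
\]

\emph{Step 4: from cumulants to moments.} By \eqref{cum}, $\|\tilde{\mathsf K}_i\|\lesssim1$ for every fixed $i$ and every $A$. So \eqref{signs} gives $\sum_k\|\mathsf K_i(X_k)\|^2\lesssim1$ for $i\ne2$. This also holds for $i=2$: apply \eqref{signs} to the traceless parts, and note that each scalar part has squared norm at most $T^2/n$.

Finally, $\E X_k^{\otimes i}-\mathsf K_i(X_k)$ is a sum of boundedly many tensor products of at least two cumulants, with permuted indices. Apply the Cauchy--Schwarz inequality in $k$ to two of the factors, and bound the others by $n^{o(1)}$. This gives $\sum_k\|\E X_k^{\otimes i}-\mathsf K_i(X_k)\|\lesssim1$, which completes the proof.
\end{IEEEproof}

\begin{lemma}\label{LC}
Let $d\ge2$ be even, and let $U$ be a bounded real random variable with cumulants $c_i$. With a constant $C_d$ depending only on $d$,
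\[
\log\E e^U\ge\sum_{i=1}^{d-1}\frac{c_i}{i!}-C_d\,\E U^d,\qquad
\sum_{i=1}^{d-1}|c_i|\le C_d(1+\E U^d).
\]
\end{lemma}

\begin{IEEEproof}
Let $r=(\E U^d)^{1/d}$, which we may assume positive. We have $|c_i|\le C_dr^i$ for $i<d$, and $\log\E e^U\ge-r$. These facts prove the second claim, and the first one for $r\ge1/4$.

For $r<1/4$, put $P(z)=\sum_{i=0}^{d-1}z^i\E U^i/i!$. Since $d$ is even, $\E e^U\ge P(1)$. On the disc $|z|\le1/(2r)$, we have $|P(z)-1|\le\sqrt e-1<1$. So $\log P$ is analytic there and bounded by an absolute constant. Its Taylor coefficients of order $1\le i<d$ are $c_i/i!$. By Cauchy's estimates, the remaining terms contribute at most $C\sum_{i\ge d}(2r)^i\le C_dr^d$ at $z=1$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T3}}\label{AC}
We continue with \eqref{hyp} and Lemma \ref{LS}. Fix a multiple $d$ of $4$ with $d\eta>4$. Below, $C$ denotes constants depending only on $d$. Let $A$ be any set with $|A|\le l\,n^{-\eta/2}$. By Lemma \ref{LM}, $v-1\lesssim n^{-\eta/2}$. We show that adding a suitable sender to $A$ increases $\Delta$ by at least $n^\eta/l$.

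\emph{Step 1: adding one sender.} Fix $k\notin A$, and write $X=X_k$. Put
\[
e_k=\E|X|^2+2\ip{\E X}{\E V}=n(v_{A\cup\{k\}}-v).
\]
Then $|e_k|\lesssim1$. By \eqref{ent}, for large $n$,
\begin{equation}\label{inc}
\Delta(A\cup\{k\})-\Delta(A)=\frac n2\log\Big(1+\frac{e_k}{nv}\Big)-I(X;X+W)
\ge\frac{e_k}{2v}-\frac{e_k^2}{2n}-I(X;X+W).
\end{equation}
Define
\[
\iota=\ip XN+|X|^2/2,\qquad U_k=\ip XV,\qquad \Lambda=\log\E[e^{U_k}|W,X].
\]
Bayes' formula gives
\begin{align}
\log\frac{p_W(W)}{p_W(W+X)}&=\iota+U_k-\Lambda,\label{b1}\\
\Lambda&=F(W+X)-F(W)+(1-1/v)\big(\ip WX+|X|^2/2\big).\label{b2}
\end{align}

\emph{Step 2: revealing the interference on the rare event.} Let $\mathcal E=\{X+N\in E_k\}$. Let the observation $O$ be $(1,X+N,V)$ on $\mathcal E$, and $(0,X+W)$ otherwise. Since $X+W$ is a function of $O$, every reference law $P_*$ satisfies
\[
I(X;X+W)\le I(X;O)\le\E\log\frac{dP_{O|X}}{dP_*}.
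\]
Choose $P_*$ to be $p_k\,\gamma(\cdot|E_k)\otimes P_V$ on the first branch and $(1-p_k)P_W$ on the second. On $\mathcal E$, the density ratio is $e^\iota\gamma(E_k)/p_k$. On $\mathcal E^c$, it is at most $p_W(W)/((1-p_k)p_W(W+X))$. By \eqref{b1}, \eqref{hyp}, and $-(1-p_k)\log(1-p_k)\le p_k$,
\begin{equation}\label{genie}
I(X;X+W)\le\E\iota+\E[1_{\mathcal E^c}(U_k-\Lambda)]-p_k(\eta\log n-1).
\end{equation}

Let $\Lambda_d$ be the Taylor polynomial of $\Lambda$ of degree $d-1$ in $X$. It equals $\sum_{i=1}^{d-1}c_i/i!$, where $c_i$ are the conditional cumulants of $U_k$ given $(W,X)$. Apply both parts of Lemma \ref{LC} conditionally, and use $|U_k|\le1+U_k^d$. We obtain
\[
\E[1_{\mathcal E^c}(U_k-\Lambda)]\le\E[1_{\mathcal E^c}(U_k-\Lambda_d)]+C\E U_k^d
\le\E[U_k-\Lambda_d]+C(p_k+\E U_k^d).
\]
We have $\E[\iota+U_k]=e_k/2$. Since $X$ and $W$ are independent, \eqref{b2} gives
\[
\E\Lambda_d=\Gamma_k+\Big(1-\frac1v\Big)\frac{e_k}2,\qquad
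\Gamma_k:=\sum_{i=1}^{d-1}\frac{\ip{\E\nabla^iF(W)}{\E X_k^{\otimes i}}}{i!}.
\]
Substitute these relations into \eqref{genie} and \eqref{inc}. The terms $e_k/(2v)$ cancel, and
\begin{equation}\label{main}
\Delta(A\cup\{k\})-\Delta(A)\ge p_k(\eta\log n-C)+\Gamma_k-C\E U_k^d-\frac{e_k^2}{2n}.
\end{equation}

\emph{Step 3: summing the errors over $k\notin A$.} Since $l\le n$, we have $\sum_{k\notin A}e_k^2/n\lesssim1$.

Gaussian integration by parts in $N$ gives $\E\nabla^iF(W)=\E[\nabla F(W)\otimes\mathsf A_{i-1}(N)]$. Hence $\|\E\nabla^iF(W)\|^2\le(i-1)!\,J(A)\lesssim1$. The sum $\sum_{k\notin A}\Gamma_k$ pairs these tensors with $\mathsf M_i(A^c)$. By \eqref{fis}, the part $(v_{A^c}-1)I$ of $\mathsf M_2(A^c)$ contributes $-(v_{A^c}-1)J(A)/2$. Lemma \ref{LM} bounds this term and all the others, so $|\sum_{k\notin A}\Gamma_k|\lesssim1$.

For independent real variables $\zeta_j$, Rosenthal's inequality \cite{BLM} gives
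\[
\E\Big(\sum_j\zeta_j\Big)^d\le C\Big[\Big(\sum_j\E\zeta_j\Big)^d+\Big(\sum_j\E\zeta_j^2\Big)^{d/2}+\sum_j\E\zeta_j^d\Big].
\]
Apply it to $\zeta_j=\ip x{X_j}$, $j\in A$, with $|x|^2\le T$. Write $\mathsf M_2(A)=(v-1)I+\mathsf R$. Since $d/2$ is even,
\[
\E\ip xV^d\le C\big((v-1)T\big)^{d/2}+C\big\langle\mathsf M_1(A)^{\otimes d}+\mathsf R^{\otimes d/2}+\mathsf M_d(A),\,x^{\otimes d}\big\rangle .
\]
Put $x=X_k$, take expectations, and sum over $k\notin A$. Lemma \ref{LM} gives
\[
\sum_{k\notin A}\E U_k^d\lesssim n^{1-d\eta/4}+\|\mathsf M_d(A^c)\|\lesssim1 .
\]

\emph{Step 4: conclusion.} For large $n$ we have $|A^c|\ge l/2$, so $\sum_{k\notin A}p_k\ge n^\eta/2$. Summing \eqref{main} and using Step 3,
\[
\sum_{k\notin A}\big(\Delta(A\cup\{k\})-\Delta(A)\big)\ge n^\eta .
\]
Thus some sender increases $\Delta$ by at least $n^\eta/l$. Start from $A=\emptyset$, where $\Delta=0$, and add such a sender $\lceil l\,n^{-\eta/2}\rceil$ times. The resulting set has $\Delta(A)\ge n^{\eta/2}$. This contradicts $\max_A\Delta(A)\le n^{o(1)}$ and proves Theorem \ref{T3}.

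\end{document}
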